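\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\ph{\varphi}\def\hph{\widehat\varphi}\def\ve{\varepsilon}\def\lm{\lambda}
\def\ox{\bar x}\def\la{\langle}\def\ra{\rangle}
\def\R{\mathbb R}\def\oR{\overline{\mathbb R}}\def\B{\mathbb B}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\title{\bf A Short Proof of the Characterizations of\\
Variational Convexity in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Khanh, Khoa, Mordukhovich, and Phat
characterized variational convexity by a local subgradient inequality for
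weakly sequentially lower semicontinuous functions on reflexive spaces. This
paper gives a short proof of their theorem, based on one application of
Ekeland's principle and one of the subdifferential sum rule. The proof uses
neither epi-convergence nor weak compactness. It covers all lower
semicontinuous functions on Asplund spaces, and the characterization is shown
to fail in every other Banach space. Their characterizations via local
monotonicity and Moreau envelopes are also recovered under weaker
assumptions.}

\section{Introduction}

{\em Variational convexity}, due to Rockafellar \cite{R19}, means that a
function has the same subgradients and associated values as a convex minorant
near a given point of its subdifferential graph. In finite dimensions,
Rockafellar described this property by a local subgradient inequality and by
local monotonicity of the subdifferential; see \cite[Proposition~2.2]{PR26}
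for a recent formulation. A description by Moreau envelopes was added in
\cite{KMP}.

Khanh, Khoa, Mordukhovich, and Phat \cite{KKMP} carried these results over to
Banach spaces. Their main theorem \cite[Theorem~3.4]{KKMP} says that
variational convexity always implies the local subgradient inequality, and
that the converse holds if the space is reflexive and the function is weakly
sequentially lower semicontinuous around the reference point. The proof
minimizes a family of auxiliary functions by weak compactness and follows the
minimizers by epi-convergence. The expanded paper \cite{KKMP2} also proceeds
through epi-convergence. The second theorem \cite[Theorem~4.6]{KKMP}, on
monotonicity and Moreau envelopes, combines the first with results of Bernard
and Thibault \cite{BT} on proximal mappings of prox-regular functions.

Our goal is to prove both theorems without these tools. The proof rests on a
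single lemma: a pair that is close to the reference pair, and is monotonically
related to a localization of the subdifferential graph, belongs to that
localization. The main theorem follows from this in a few lines, and so does
the characterization by monotonicity.

The lemma is a local form of a theorem of Jules and Lassonde
\cite[Corollary~3.3.1 and Theorem~3.4]{JL}, which Ivanov and Zlateva
\cite{IZ} reproved and extended by means of barrier functions. The combination
of Ekeland's principle with a norm penalty is familiar from Simons' proof
\cite{S91} that convex subdifferentials are maximal monotone; see also his
local result for convex functions \cite{S93}. The theorems of \cite{IZ,JL} do
not apply here, because they test monotonicity against subgradients of
arbitrary size, whereas only those near the reference subgradient are
available. What we add is the observation that, near a regular subgradient, a
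penalty of {\em small slope} already serves as a barrier. It therefore keeps
the point, the subgradient, and the function value inside the localization at
the same time.

Section~\ref{prel} fixes the notation and states the two standard tools.
Section~\ref{main} proves the main theorem and determines the spaces in which
it holds. Section~\ref{moreau} treats local monotonicity and Moreau envelopes.
No result of \cite{KKMP} is assumed.

\section{Preliminaries and Basic Tools}\label{prel}

Let $X$ be a real Banach space with dual $X^*$. Open and closed balls are
written $B_r(x)$ and $\B_r(x)$. Throughout,
$\ph\colon X\to\oR:=(-\infty,\infty]$ is proper and lower semicontinuous
(l.s.c.). For $x\in\dom\ph$ and $\gamma\ge0$, put
\[
\widehat\partial_\gamma\ph(x):=\Big\{x^*\in X^*\;\Big|\;\liminf_{y\to x}
\frac{\ph(y)-\ph(x)-\la x^*,y-x\ra}{\|y-x\|}\ge-\gamma\Big\}.
\]
The {\em regular subdifferential} is
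$\widehat\partial\ph(x):=\widehat\partial_0\ph(x)$. The {\em limiting
subdifferential} $\partial\ph(x)$ consists of the weak$^*$ limits of sequences
$x_k^*\in\widehat\partial_{\gamma_k}\ph(x_k)$ with $x_k\to x$,
$\ph(x_k)\to\ph(x)$, and $\gamma_k\downarrow0$. Thus
$\widehat\partial\ph\subset\partial\ph$, and for convex $\ph$ both are the
subdifferential of convex analysis. The space $X$ is {\em Asplund} if its
separable subspaces have separable duals. Every reflexive space is Asplund.

Fix $\ox^*\in\partial\ph(\ox)$. A {\em localization} of $\partial\ph$ around
$(\ox,\ox^*)$ is a set
\begin{equation}\label{G}
G=(U_\ve\times V)\cap\gph\partial\ph,\qquad
U_\ve:=\{x\in U\mid\ph(x)<\ph(\ox)+\ve\},
\end{equation}
where $U\times V$ is a convex neighborhood of $(\ox,\ox^*)$ and $\ve>0$. A
pair $(x,x^*)\in X\times X^*$ is {\em monotonically related} to $G$ if
\[
\la x^*-u^*,x-u\ra\ge0\quad\text{for all }(u,u^*)\in G,
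\]
and $G$ is {\em monotone} if all its own elements have this property.

The main theorem needs only the following two facts.
\begin{itemize}
\item[\bf(E)] {\em Ekeland's principle} \cite{E}. Let $f$ be proper, l.s.c.,
and bounded below on a closed set $B\subset X$, and let $\eta,\gamma>0$. Then
there is $z\in B$ with $f(z)\le\inf_Bf+\gamma$ that minimizes
$f+\eta\|\cdot-z\|$ over $B$.
\item[\bf(S)] {\em Sum rule at a minimizer}
\cite[Proposition~1.114 and Theorem~2.33]{M}. Let $X$ be Asplund, and let
$q\colon X\to\R$ be convex and continuous. If $z\in\dom\ph$ is a local
minimizer of $\ph+q$, then $0\in\partial\ph(z)+\partial q(z)$.
\end{itemize}
Rule {\bf(S)} is also used in the proof in \cite{KKMP}. For convex $\ph$ it
holds in every Banach space by the Moreau--Rockafellar theorem.

\section{Variational Convexity via the Subgradient Inequality}\label{main}

We start with the definition from \cite{KKMP,R19}.

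\begin{Definition}\label{vc}
The function $\ph$ is {\em variationally convex} at $\ox$ for
$\ox^*\in\partial\ph(\ox)$ if there are a localization \eqref{G} and an
l.s.c.\ convex function $\hph\colon X\to\oR$ such that
\[
\hph\le\ph\ \text{ on }U,\qquad G=(U\times V)\cap\gph\partial\hph,\qquad
\hph(u)=\ph(u)\ \text{ for all }(u,u^*)\in G.
\]
\end{Definition}

Requiring $\hph$ to be l.s.c.\ and convex only on $U$ gives the same notion:
set $\hph=\infty$ outside a closed ball $\B_r(\ox)\subset U$ and replace $U$
by $B_r(\ox)$.

The following lemma does all the work. Its proof uses a penalty with two
terms. The first keeps an approximate minimizer inside the localization, and
the second forces it to be the given point.

\begin{Lemma}\label{key}
Let $X$ be Asplund, let $\ox^*\in\widehat\partial\ph(\ox)$, and let $G$ be a
localization \eqref{G}. There are open balls $U'\subset U$ and $V'\subset V$,
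centered at $\ox$ and $\ox^*$, such that every $(x,x^*)\in U'\times V'$
monotonically related to $G$ belongs to $G$ and satisfies
\begin{equation}\label{supp}
\ph(y)\ge\ph(x)+\la x^*,y-x\ra\quad\text{for all }y\in U'.
\end{equation}
\end{Lemma}

\begin{proof}
Translate so that $\ox=0$ and $\ph(0)=0$. Choose $s>0$ with
$\B_{7s}(\ox^*)\subset V$. Since $\ox^*\in\widehat\partial\ph(0)$, we can then
choose $r>0$ so small that
\[
B:=\B_{2r}(0)\subset U,\qquad r(2\|\ox^*\|+3s)<\ve,\qquad
\ph(w)\ge\la\ox^*,w\ra-s\|w\|\ \text{ for all }w\in B.
\]
Put $U':=B_r(0)$ and $V':=B_s(\ox^*)$. Let $(x,x^*)\in U'\times V'$ be
monotonically related to $G$. For $0<\eta<s/3$, define
\[
p(w):=5s\max\{\|w\|-r,0\}+2\eta\|w-x\|,\qquad
f(w):=\ph(w)-\la x^*,w\ra+p(w).
\]

On $B$ we have $\ph(w)-\la x^*,w\ra\ge-2s\|w\|\ge-4sr$. Hence $f$ is bounded
below on $B$, and $f\ge sr$ on the boundary of $B$. By {\bf(E)}, some $z\in B$
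minimizes $f+\eta\|\cdot-z\|$ over $B$ and satisfies
\begin{equation}\label{ek}
f(z)\le\inf_Bf+\eta r\le f(0)+\eta r\le3\eta r<sr.
\end{equation}
So $z$ is interior to $B$, and
$\ph(z)\le f(z)+\la x^*,z\ra<sr+2r(\|\ox^*\|+s)<\ve$. Thus $z\in U_\ve$.

The convex function $q:=p+\eta\|\cdot-z\|$ is Lipschitz with constant
$5s+3\eta<6s$. By {\bf(S)}, there is $z^*\in\partial\ph(z)$ with
$x^*-z^*\in\partial q(z)$. Then $\|z^*-\ox^*\|<7s$, so $(z,z^*)\in G$. Since
$(x,x^*)$ is monotonically related to $G$ and $p(x)=0$, we get
\[
0\le\la x^*-z^*,x-z\ra\le q(x)-q(z)\le\eta\|x-z\|-2\eta\|x-z\|.
\]
Therefore $z=x$. In particular $x\in U_\ve$, and \eqref{ek} gives
\[
\ph(x)-\la x^*,x\ra=f(x)\le f(y)+\eta r\le\ph(y)-\la x^*,y\ra+5\eta r
\quad\text{for all }y\in U'.
\]
Letting $\eta\downarrow0$ proves \eqref{supp}. As $U'$ is open, \eqref{supp}
yields $x^*\in\widehat\partial\ph(x)$, and hence $(x,x^*)\in G$.
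\end{proof}

We can now prove the main theorem. It contains \cite[Theorem~3.4]{KKMP}, where
the converse implication is obtained for reflexive $X$ and for $\ph$ weakly
sequentially l.s.c.\ around $\ox$. The convex minorant below is the one used
there.

\begin{Theorem}\label{thm1}
For an l.s.c.\ function $\ph\colon X\to\oR$ and $\ox^*\in\partial\ph(\ox)$,
we compare two properties:
\begin{itemize}
\item[\bf(i)] $\ph$ is variationally convex at $\ox$ for $\ox^*$.
\item[\bf(ii)] Some localization \eqref{G} satisfies
\begin{equation}\label{ineq}
\ph(y)\ge\ph(u)+\la u^*,y-u\ra\quad\text{for all }y\in U\text{ and }
(u,u^*)\in G.
\end{equation}
\end{itemize}
In every Banach space, {\bf(i)} implies {\bf(ii)}. In every Asplund space, the
two are equivalent.
\end{Theorem}

\begin{proof}
If {\bf(i)} holds, then for $y\in U$ and $(u,u^*)\in G$ we have
\[
\ph(y)\ge\hph(y)\ge\hph(u)+\la u^*,y-u\ra=\ph(u)+\la u^*,y-u\ra.
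\]

Now let $X$ be Asplund, assume {\bf(ii)}, and define the l.s.c.\ convex
function
\[
\hph(y):=\sup\big\{\ph(u)+\la u^*,y-u\ra\;\big|\;(u,u^*)\in G\big\},
\qquad y\in X.
\]
By \eqref{ineq}, $\hph\le\ph$ on $U$. Each $(u,u^*)\in G$ supplies an affine
minorant of $\hph$ with slope $u^*$ and value $\ph(u)$ at $u$. Hence
$\hph(u)=\ph(u)$ and $u^*\in\partial\hph(u)$. Thus $G\subset\gph\partial\hph$,
and since $\partial\hph$ is monotone, every element of its graph is
monotonically related to $G$. Inequality \eqref{ineq} at $(\ox,\ox^*)$ shows
that $\ox^*\in\widehat\partial\ph(\ox)$, so Lemma~\ref{key} applies and gives
\[
(U'\times V')\cap\gph\partial\hph=(U'\times V')\cap G
=(U'_\ve\times V')\cap\gph\partial\ph.
\]
This is {\bf(i)} with the neighborhood $U'\times V'$.
\end{proof}

The next result, which is not needed elsewhere, shows that the class of spaces
in Theorem~\ref{thm1} cannot be enlarged. It uses rough norms, the usual
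source of counterexamples outside Asplund spaces.

\begin{Proposition}
If $X$ is not Asplund, then {\bf(ii)}$\Longrightarrow${\bf(i)} in
Theorem~{\rm\ref{thm1}} fails for some Lipschitz function on $X$.
\end{Proposition}

\begin{proof}
By \cite[Theorem~I.5.3]{DGZ}, there are an equivalent norm $|\cdot|$ and
$\theta>0$ such that
\begin{equation}\label{rough}
\limsup_{d\to0}\frac{|x+d|+|x-d|-2|x|}{\|d\|}\ge\theta
\quad\text{for all }x\in X.
\end{equation}
Let $\ph(x):=(\max\{1-|x|,0\})^2$ and $C:=\{x\in X\mid|x|\ge1\}$. Each
$x\in C$ minimizes $\ph$, and the Lipschitz constant of $\ph$ on $B_\delta(x)$
tends to $0$ with $\delta$. Hence $\partial\ph(x)=\{0\}$. If instead
$t:=1-|x|>0$, then
\[
\ph(x+d)+\ph(x-d)-2\ph(x)=-2t\big(|x+d|+|x-d|-2|x|\big)+O(\|d\|^2),
\]
so $\widehat\partial_\gamma\ph(x)=\emptyset$ whenever $\gamma<\theta(1-|x|)$.
It follows that $\gph\partial\ph=C\times\{0\}$. In particular, {\bf(ii)} holds
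for $\ox^*=0$ at any $\ox$ with $|\ox|=1$.

If {\bf(i)} held there, then $U\cap C=U\cap\argmin\hph$ would be convex.
Separating this set from the open ball $X\setminus C$ gives $\ell\in X^*$ with
$\ell\le|\cdot|$ on $X$ and $\ell\ge1$ on $U\cap C$. For $x$ near $\ox$ we
have $x/|x|\in U\cap C$, and hence $|x|=\ell(x)$. This contradicts
\eqref{rough} at $\ox$.
\end{proof}

\section{Variational Convexity via Local Monotonicity and Moreau
Envelopes}\label{moreau}

This section recovers \cite[Theorem~4.6]{KKMP}, whose terminology we recall.
The mapping $\partial\ph$ is {\em $\ph$-locally monotone} around $(\ox,\ox^*)$
if some localization \eqref{G} is monotone. It is {\em $\ph$-locally maximal
monotone} there if some localization \eqref{G} equals
$(U_\ve\times V)\cap\gph T$ for a maximal monotone
$T\colon X\rightrightarrows X^*$. For $\lm>0$, the {\em $\ox^*$-Moreau
envelope} of $\ph$ is
\[
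e_\lm^{\ox^*}\ph(x):=\inf_{w\in X}\big\{\ph(w)+k_x(w)\big\},\quad
\text{where}\quad k_x(w):=\frac1{2\lm}\|w-x\|^2-\la\ox^*,w\ra.
\]
The function $\ph$ is {\em prox-bounded} if $\ph\ge-a(1+\|\cdot\|^2)$ for some
$a>0$. It is {\em prox-regular} at $\ox$ for $\ox^*$ if there are $R,\delta>0$
such that
\begin{equation}\label{prox}
\ph(w)\ge\ph(u)+\la u^*,w-u\ra-R\|w-u\|^2
\end{equation}
whenever $w,u\in\B_\delta(\ox)$, $u^*\in\partial\ph(u)\cap\B_\delta(\ox^*)$,
and $\ph(u)<\ph(\ox)+\delta$.

The space $X$ is {\em smooth} if its norm is G\^ateaux differentiable off the
origin. The derivative of $\frac12\|\cdot\|^2$ is then the duality mapping
$J$, and $\|J(v)\|=\|v\|$. The space is {\em $2$-uniformly convex} if, for
some $c\in(0,1]$,
\begin{equation}\label{wp}
\|x+y\|^2+c\|x-y\|^2\le2\|x\|^2+2\|y\|^2\quad\text{for all }x,y\in X;
\end{equation}
see \cite{B} for the equivalent definition by the modulus of convexity. A
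smooth $2$-uniformly convex space is reflexive by the Milman--Pettis theorem,
so $J$ maps onto $X^*$. Putting $x=v+d$ and $y=v$ in \eqref{wp} and using
$\|v+d/2\|^2\ge\|v\|^2+\la J(v),d\ra$, we obtain
\begin{equation}\label{uc}
\|v+d\|^2\ge\|v\|^2+2\la J(v),d\ra+\frac c2\|d\|^2
\quad\text{for all }v,d\in X.
\end{equation}

We need one elementary and well-known fact about prox-regularity; compare
\cite{PR96}.

\begin{Lemma}\label{glob}
If $\ph$ is prox-bounded and prox-regular at $\ox$ for $\ox^*$, then there are
a localization $G$ and $R>0$ such that \eqref{prox} holds for all
$(u,u^*)\in G$ and all $w\in X$.
\end{Lemma}

\begin{proof}
Translate so that $\ox=0$ and $\ph(0)=0$. Take $U:=B_{\delta/2}(0)$,
$V:=B_\delta(\ox^*)$, and $\ve:=\delta$ in \eqref{G}. Only the case
$\|w\|>\delta$ needs proof. In that case $t:=\|w-u\|>\delta/2$ and
$\|w\|\le2t$, so
\[
\ph(u)+\la u^*,w-u\ra-\ph(w)\le\delta+(\|\ox^*\|+\delta)t+a(1+4t^2).
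\]
For $R$ large enough, the right-hand side is at most $Rt^2$ for all
$t>\delta/2$.
\end{proof}

\begin{Theorem}\label{thm2}
For an l.s.c.\ function $\ph\colon X\to\oR$ on a Banach space and
$\ox^*\in\partial\ph(\ox)$, we compare four properties:
\begin{itemize}
\item[\bf(i)] $\ph$ is variationally convex at $\ox$ for $\ox^*$.
\item[\bf(ii)] $\partial\ph$ is $\ph$-locally maximal monotone around
$(\ox,\ox^*)$.
\item[\bf(iii)] $\partial\ph$ is $\ph$-locally monotone around $(\ox,\ox^*)$.
\item[\bf(iv)] For each small $\lm>0$, $e_\lm^{\ox^*}\ph$ is convex on a
neighborhood of $\ox$.
\end{itemize}
They are related as follows:
\begin{itemize}
\item[\rm(a)] {\bf(i)}$\Longrightarrow${\bf(ii)}$\Longrightarrow${\bf(iii)}
always.
\item[\rm(b)] {\bf(iii)}$\Longrightarrow${\bf(i)} if $X$ is Asplund and
$\ox^*\in\widehat\partial\ph(\ox)$.
\item[\rm(c)] {\bf(i)}$\Longrightarrow${\bf(iv)} if $\ph$ is prox-bounded.
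\item[\rm(d)] {\bf(iv)}$\Longrightarrow${\bf(i)} if $X$ is smooth and
$2$-uniformly convex, and $\ph$ is prox-bounded and prox-regular at $\ox$ for
$\ox^*$.
\end{itemize}
\end{Theorem}

\begin{proof}
Translate so that $\ox=0$ and $\ph(0)=0$.

\medskip\noindent
(a) Definition~\ref{vc} gives $G=(U_\ve\times V)\cap\gph\partial\hph$, and the
subdifferential of a proper l.s.c.\ convex function on a Banach space is
maximal monotone \cite[Theorem~A]{R70}. The second implication holds because
subsets of monotone sets are monotone.

\medskip\noindent
(b) If $G$ is monotone, then by Lemma~\ref{key} every element of
$(U'\times V')\cap G$ satisfies \eqref{supp}. This is property {\bf(ii)} of
Theorem~\ref{thm1}, so $\ph$ is variationally convex.

\medskip\noindent
(c) Take $\hph$, $U$, and $V$ from Definition~\ref{vc}, so that $\hph(0)=0$
and $\hph\ge\la\ox^*,\cdot\ra$. By \eqref{ineq}, $\ph$ is prox-regular at $0$
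for $\ox^*$. Lemma~\ref{glob} therefore gives $R>0$ with
$\ph\ge\la\ox^*,\cdot\ra-R\|\cdot\|^2$ on $X$. Fix $0<\lm\le1/(4R)$, and write
$e:=e_\lm^{\ox^*}\ph$ and $\widehat e:=e_\lm^{\ox^*}\hph$. The function
$\widehat e$ is convex, being an infimal convolution of convex functions, and
$0\le\widehat e(x)\le k_x(0)=\|x\|^2/(2\lm)$. We show that $e=\widehat e$
near $0$.

Let $x$ be so small that $\B_{4\|x\|}(0)\subset U$. If $\|w\|\le4\|x\|$, then
$\ph(w)+k_x(w)\ge\hph(w)+k_x(w)\ge\widehat e(x)$. Otherwise
$\|w-x\|^2\ge(\|w\|-\|x\|)^2\ge\|x\|^2+\frac12\|w\|^2$, and so
\[
\ph(w)+k_x(w)\ge k_x(0)+\Big(\frac1{4\lm}-R\Big)\|w\|^2\ge\widehat e(x).
\]
Thus $e(x)\ge\widehat e(x)$.

For the opposite inequality, let $\eta>0$. Apply {\bf(E)} and the convex case
of {\bf(S)} to $\hph+k_x$, which majorizes $\frac1{2\lm}\|\cdot-x\|^2$. We
obtain $(z,z^*)\in\gph\partial\hph$ with
\[
\hph(z)+k_x(z)\le\widehat e(x)+\eta,\qquad
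\|z-x\|^2\le\|x\|^2+2\lm\eta,\qquad
\|z^*-\ox^*\|\le\frac{\|z-x\|}\lm+\eta.
\]
If $\|x\|$ and $\eta$ are below a threshold depending only on $\lm$, $U$, and
$V$, then $(z,z^*)\in U\times V$. Hence $\ph(z)=\hph(z)$ and
$e(x)\le\widehat e(x)+\eta$. Now let $\eta\downarrow0$.

\medskip\noindent
(d) Take $G$ and $R$ from Lemma~\ref{glob}, and put
$\psi:=\ph-\la\ox^*,\cdot\ra$. Fix $0<\lm\le c/(4R)$ and $\rho>0$ such that
$e:=e_\lm^{\ox^*}\ph$ is convex on $B_{2\rho}(0)$. This function is finite,
because $\psi\ge-R\|\cdot\|^2$ and $1/(2\lm)>R$. Shrink $U$ and $V$ so that
$U\subset B_\rho(0)$ and $V\subset B_{\rho/\lm}(\ox^*)$. By
Theorem~\ref{thm1}, it suffices to prove \eqref{ineq}.

Let $(u,u^*)\in G$ and $y\in U$. Choose $v$ with $J(v)=\lm(u^*-\ox^*)$, so
that $\|v\|<\rho$. As in \cite{KKMP}, we compare the values of $e$ at $x:=u+v$
and at $y+v$. Divide \eqref{uc} with $d=u-w$ by $2\lm$ and add it to
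\eqref{prox}. This gives
\[
\psi(w)+\frac1{2\lm}\|x-w\|^2\ge\psi(u)+\frac1{2\lm}\|v\|^2
\quad\text{for all }w\in X.
\]
Hence the majorant $g:=\psi(u)+\frac1{2\lm}\|\cdot-u\|^2$ of $e$ agrees with
$e$ at $x$, where the G\^ateaux derivative of $g$ is $u^*-\ox^*$. We also have
$e(y+v)\le\psi(y)+\frac1{2\lm}\|v\|^2$. For small $t>0$, the convexity of $e$
now yields
\[
\psi(y)-\psi(u)\ge e(y+v)-e(x)\ge\frac{e(x)-e(x-t(y-u))}t
\ge\frac{g(x)-g(x-t(y-u))}t.
\]
The last quotient tends to $\la u^*-\ox^*,y-u\ra$ as $t\downarrow0$, which
proves \eqref{ineq}.
\end{proof}

Prox-regularity at $\ox$ for $\ox^*$ implies
$\ox^*\in\widehat\partial\ph(\ox)$, and $2$-uniformly convex spaces are
Asplund. Hence the hypotheses of (d) include those of (b) and (c). We arrive
at the following consequence which, together with (a), contains all of
\cite[Theorem~4.6]{KKMP} without its assumption of weak sequential lower
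semicontinuity.

\medskip\noindent
{\bf Corollary 4.3.} {\em Let $X$ be smooth and $2$-uniformly convex, and let
$\ph$ be l.s.c., prox-bounded, and prox-regular at $\ox$ for
$\ox^*\in\partial\ph(\ox)$. Then the four properties in
Theorem~{\rm\ref{thm2}} are equivalent.}

\medskip
The regularity of the subgradient in (b) cannot be dropped, even on $\R$. For
$\ph(t)=\min\{t,0\}$, the graph of $\partial\ph$ near $(0,0)$ lies in the
monotone set $[0,\infty)\times\{0\}$. Yet \eqref{ineq} fails, since $0$ is not
a local minimizer of $\ph$.

\end{document}
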